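# Sharp black-box lower bounds for stopping time methods in the discounted Markov game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that learn about an $N$-state zero-sum Markov game with discount factor $\beta$ only by solving games stopped at transition memoryless stopping times. The stopping times and final payoffs may be chosen adaptively and at random. Suppose every stopping time stops on at least a fraction $\theta$ of the $N^2$ pairs of states. Then the best worst-case convergence factor per iteration tends to $\beta^{\sigma(\theta)}$ as $N\to\infty$, where $\sigma$ is an explicit devil's staircase descending from 2 to 1. Suppose instead that subgames on at most $b\le(1-\theta)N$ states may be solved exactly, at one unit of work per state. Then the least work per factor $\beta$ is asymptotically $\max\{N-b,N/2\}$. The number of states needed for the lower bounds does not depend on the accuracy. The action sets are finite but unrestricted in size.

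## 1. Introduction and notations

Two players, $P_1$ and $P_2$, play a zero-sum game on $S:=\{1,\dots,N\}$. In state $x$ they choose actions $k$ and $\ell$ from finite sets $K_x$ and $L_x$. Then $P_2$ pays $r(x,k,\ell)\in[0,1]$ to $P_1$, and the next state has law $p(\cdot|x,k,\ell)$. Payments are discounted by $\beta\in(0,1)$. For $v\in\mathbb R^N$ let $(Uv)(x)$ be the value of the matrix game

$$\Big(r(x,k,\ell)+\beta\sum_y p(y|x,k,\ell)v(y)\Big)_{k,\ell}.$$

By Shapley [12], $U$ is a monotone $\beta$-contraction in the supnorm $\|\cdot\|$, and its fixed point is the value $v_\beta$ of the game.

We write $e$ for the vector of ones, $\bar v$ for the mean of the components of $v$, and $\operatorname{sp}v:=\max v-\min v$. Further,

$$H:=\frac1{1-\beta},\qquad n_\varepsilon:=\frac{\ln(1/\varepsilon)}{\ln(1/\beta)} .$$

Thus $n_\varepsilon$ is the number of factors $\beta$ needed to reduce an error by the factor $\varepsilon$.

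Following Wessels [14], Van der Wal [13] attached a successive approximation algorithm to each set $T\subset S^2$. One iteration solves the game that stops at the first transition in $T$, with the previous iterate as final payoff. He singled out four choices for which the states can be treated one at a time: the standard method, the Gauss–Seidel method (see also Kushner [6]), and their versions in which loops do not stop the game. We ask how much can be gained by other sets $T$, by changing $T$ between iterations, and by extrapolating from the iterates in any way.

The closest lower bounds known to us are those of Goyal and Grand-Clément [2] and Lee and Ryu [7] for Markov decision processes. They count evaluations of $U$, require the iterates to satisfy a linear span condition, and use more states than iterations. Lee and Ryu leave open whether a method violating the span condition can do better. Such bounds do not extend to stopping times: the example in [2] is a path ending in a loop, and the fourth algorithm of [13] solves it in one suitably ordered iteration. Lower bounds for general contractions, again with evaluations of the map as queries, are studied in [15]. For us a single query already solves a nonlinear fixed point problem, possibly on all of $S$.

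In section 2 we state two theorems. They determine, with asymptotically exact constants, the worst-case number of iterations and the worst-case work of methods that see the game only through such queries. No span condition is imposed, and for $\beta\ge1/2$ a number of states of order $H\log^2H$ suffices for all $\varepsilon$. Section 3 gives algorithms that attain the bounds. Sections 4 and 5 prove the lower bounds.

Two general devices are borrowed. Random sets that can only be discovered one after another go back to Karp, Upfal and Wigderson [4]; see also Nemirovski [9]. Placing a scaled copy of a problem near the solution of the previous one is familiar from Nemirovsky and Yudin [10].

## 2. Stopping times

**Definition 1.** A *call* is a triple $(W,T,v)$, where $\emptyset\ne W\subset S$, the set $T\subset W\times S$ contains $W\times(S\setminus W)$, and $v$ is a real function on $T$. It specifies the game that starts in $W$ and stops at the first transition $(x,y)\in T$, with final payoff $v(x,y)$. The value $w\in\mathbb R^W$ of this game is the unique solution of

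$$w(x)=(Uw_x)(x)\quad(x\in W),\qquad w_x(y):=\begin{cases}v(x,y)&\text{if }(x,y)\in T,\\ w(y)&\text{otherwise.}\end{cases}\tag{1}$$

The *answer* to the call consists of $w$ and, for each $x\in W$, the following data for some optimal pair $f,g$ of the matrix game defining $(Uw_x)(x)$:

- the pair (reward, transition law) resulting from $f$ and $g$;
- the set of such pairs resulting from $f$ and the actions $\ell\in L_x$.

The names of the actions are not reported.

The solution of (1) is unique because the right-hand side is a $\beta$-contraction in $w$. If $W=S$ and $v(x,y)=v(y)$, then $w$ is the vector $U_\tau v$ of [13], for the transition memoryless stopping time $\tau$ given by $T$.

**Definition 2.** A *method* knows $N$, $\beta$ and $\varepsilon$. It makes calls, which may depend on earlier answers and on chance, and finally delivers a vector $\hat v$. All other computation is free. It is *$\varepsilon$-accurate* if, for every game and every selection of the optimal pairs,

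$$\operatorname{sp}(\hat v-v_\beta)\le2\varepsilon$$

holds with probability at least $1/2$. We measure its cost in two ways.

i) $I_\theta(N,\varepsilon)$ is the least worst-case number of calls of an $\varepsilon$-accurate method whose calls all have $W=S$ and $|T|\ge\theta N^2$.

ii) $C_b(N,\varepsilon)$ is the least worst-case sum of the sizes $|W|$ for an $\varepsilon$-accurate method whose calls all have $|W|\le b$.

To describe $I_\theta$ we need some classical facts (see [5], section 11.1). Let $F$ be an increasing homeomorphism of $\mathbb R$ with $F(\xi+1)=F(\xi)+1$. Then its rotation number $\operatorname{rot}F:=\lim F^n(0)/n$ exists, and

$$|F^n(0)-n\operatorname{rot}F|\le1\quad\text{for all }n.\tag{2}$$

It is nondecreasing in $F$ and continuous under uniform convergence. It equals a rational $m/n$ if and only if $F^n(\xi)=\xi+m$ for some $\xi$.

**Definition 3.** For $0<\theta<1$ put $\sigma(\theta):=\operatorname{rot}F_\theta$, where for integer $m$

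$$F_\theta(m+t):=\begin{cases}m+1+\dfrac{1-\theta}{1-t}&\text{if }0\le t\le\theta,\\[2mm] m+3-\dfrac\theta t&\text{if }\theta\le t\le1.\end{cases}$$

**Lemma 1.**

i) $\sigma$ is continuous and nonincreasing, and $\sigma(\theta)+\sigma(1-\theta)=3$. In particular $\sigma(1/2)=3/2$.

ii) $\sigma(\theta)=2$ if and only if $\theta\le1/4$, and $\sigma(\theta)=1$ if and only if $\theta\ge3/4$.

iii) Every rational in $[1,2]$ other than $3/2$ is the value of $\sigma$ on an interval of positive length.

**Proof.** i) $F_\theta$ is continuous and nonincreasing in $\theta$, and $F_{1-\theta}(-\xi)=3-F_\theta(\xi)$.

ii) The equation $F_\theta(t)=t+2$ has no solution on the first branch. On the second it reads $t(1-t)=\theta$, which is solvable exactly for $\theta\le1/4$. The other statement follows from i).

iii) By i) and ii), such a rational $m/n$ equals $\sigma(\theta)$ for some $\theta\neq1/2$. Take the product, over the points of one period, of the ratio of the right derivative to the left derivative. For $F_\theta$ the points $0$ and $\theta$ each contribute $(1-\theta)/\theta$. By the chain rule, the product for $F_\theta^n$ is $((1-\theta)/\theta)^{2n}\ne1$. So $F_\theta^n(\xi)-\xi-m$ has a zero but does not vanish identically. If it is positive somewhere, it still has a zero after a small increase of $\theta$. If it is negative somewhere, the same holds for a small decrease. □

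**Theorem 1.** For all $\beta,\theta,\delta\in(0,1)$ there are $N_0$ and $D$ such that, for all $N\ge N_0$ and $0<\varepsilon<1$,

$$(1-\delta)\frac{n_\varepsilon}{\sigma(\theta)}-D\ \le\ I_\theta(N,\varepsilon)\ \le\ (1+\delta)\frac{n_\varepsilon}{\sigma(\theta)}+D .$$

**Theorem 2.** For all $\beta,\theta,\delta\in(0,1)$ there are $N_0$ and $D$ such that, for all $N\ge N_0$, all integers $1\le b\le(1-\theta)N$ and all $0<\varepsilon<1$,

$$(1-\delta)\,m_b\,n_\varepsilon-DN\ \le\ C_b(N,\varepsilon)\ \le\ (1+\delta)\,m_b\,n_\varepsilon+DN,$$

where $m_b:=\max\{N-b,N/2\}$.

In both theorems, for fixed $\theta,\delta$ and $\beta\ge1/2$, one may take $N_0=O(H\log^2H)$ and $D=O(H\log H)$.

**Remark 1.** An iteration of any of the four algorithms of [13] consists of $N$ calls with $|W|=1$ and gains a factor $\beta$. By theorem 2, all four are asymptotically optimal among methods with $b=1$, including the constant. Solving subgames on 99 percent of the states exactly, at the same price per state, can asymptotically save only half of the work.

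More generally, suppose the strong components of the graph $S^2\setminus T$ have at most $b$ states. Then $U_\tau v$ is obtained from one call per component, with total cost $N$, so theorem 2 applies to such iterations too.

**Remark 2.** Theorem 4 of [13] gives bounds of the form $\hat v+ce\le v_\beta\le\hat v+c'e$. These imply $\operatorname{sp}(\hat v-v_\beta)\le c'-c$. Our lower bounds therefore limit how fast such bounds can close, however $c$ and $c'$ are found.

The answers also contain all that is needed for the method of Pollatschek and Avi-Itzhak [11], and for that of Hoffman and Karp [3] with $P_1$ as the improving player. Each uses one call with $T=S^2$ per iteration.

## 3. Successive approximation

The upper bounds need neither chance nor extrapolation. We keep a vector $v$, use $v(y)$ as final payoff, and replace $v$ on $W$ by $w$ after each call. The *error* in $x$ is $|v(x)-v_\beta(x)|$. We start from $v=0$, so initially all errors are at most $H$. From (1),

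$$|w(x)-v_\beta(x)|\le\beta\|w_x-v_\beta\|.\tag{3}$$

In particular, if the error is at most $a$ in every state where the game can stop, then the new error is at most $\beta a$ on $W$.

**Algorithm ($\theta$).**

STEP 0: Put $v:=0$, $m:=0$, $E:=\emptyset$.

STEP 1: Let $t:=|E|/N$.

- If $t<\theta$, choose a set $E'$ of $\lfloor N(1-\theta)/(1-t)\rfloor$ states, put $T:=S^2\setminus(E'\times(S\setminus E))$, and increase $m$ by 1.
- If $t\ge\theta$, choose a set $E'$ of $\lfloor N(1-\theta/t)\rfloor$ states, put $T:=(S\setminus E')\times E$, and increase $m$ by 2.

STEP 2: Make the call $(S,T,v)$, put $E:=E'$, and return to STEP 1.

In both cases $|T|\ge\theta N^2$. We claim that on entering STEP 1 the error is at most $H\beta^m$ everywhere and at most $H\beta^{m+1}$ on $E$. Assume this for the current $m$ and $E$.

In the first case the new error is at most $H\beta^{m+1}$ everywhere. From a state of $E'$ the game can stop at once only in $E$, so (3) gives $H\beta^{m+2}$ on $E'$. In the second case the game can stop only in $E$, so the new error is at most $H\beta^{m+2}$ everywhere. From $E'$ it cannot stop at once, so (3) gives $H\beta^{m+3}$ there. This proves the claim.

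An iteration replaces $\xi:=m+|E|/N$ by a number at least $F_\theta(\xi)-1/N$. Let $\sigma_N:=\operatorname{rot}(F_\theta-1/N)$. By (2), the error after $n$ iterations is at most $H\beta^{n\sigma_N-2}$. Since $\sigma_N\to\sigma(\theta)$, the upper bound of theorem 1 follows.

**Algorithm ($b$).**

STEP 0: Choose disjoint sets $B,B'$ of $\min\{b,\lfloor N/2\rfloor\}$ states each. Put $v:=0$ and solve the subgame on $B'$, stopped on leaving $B'$.

STEP 1: For each $x\notin B\cup B'$ make the call $(\{x\},\{x\}\times S,v)$.

STEP 2: Solve the subgame on $B$, stopped on leaving $B$. Interchange $B$ and $B'$ and return to STEP 1.

Suppose that on entering STEP 1 the error is at most $a$ everywhere and at most $\beta a$ on $B'$. After STEP 1 it is at most $\beta a$ outside $B$. The call in STEP 2 then makes it at most $\beta^2a$ on $B$. So each round replaces $a$ by $\beta a$, at cost $\max\{N-b,\lceil N/2\rceil\}$. This gives the upper bound of theorem 2.

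## 4. A family of hard games

Fix $0<\delta<1/4$ and $0<\alpha\le\theta/8$. Put $\gamma:=\beta^{1+\delta}$ and $\eta:=\beta-\gamma$. Let $M$ be the least integer with

$$\delta M\ge6,\qquad 24H^2\beta^{\delta M}\le\alpha\eta .\tag{4}$$

Let $N$ be so large that

$$\alpha N\ge1,\qquad 4NM^2\exp\Big(-\frac{\alpha^2N}{16M}\Big)\le\delta^2.\tag{5}$$

Put $s:=\lfloor\alpha N\rfloor\ge\alpha N/2$ and $\kappa:=\beta^{(1+2\delta)M}$. By (4),

$$6H^2\kappa\le\frac{\eta s\gamma^M}{2N}<\frac{\gamma^M}{2} .\tag{6}$$

**Definition 4.** Let $q(u)$ be the $s$-th largest component of $u\in\mathbb R^N$. The vector $u$ *opens* a set $A\subset S$ if $u(y)>q(u)$ for all $y\in A$.

A *phase* is a sequence $A_1,\dots,A_M$ of subsets of $S$, called *layers*. It is *regular* if no layer is empty and their union has at most $s/2$ states.

With a phase we associate an operator $\Phi$. The number $(\Phi u)(x)$ is $H+\eta\bar u$ plus the largest of the following *terms*:

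- index 0: $\gamma\min_{y\in B}u(y)$, one term for each $B\subset S$ with $|B|=s$;
- index 1: $1+\gamma\min u$, present if $x\in A_1$;
- index $i$, for $2\le i\le M$: $\gamma\min_{y\in A_{i-1}}u(y)$, present if $x\in A_i$ and $A_{i-1}\neq\emptyset$.

The largest term of index 0 is $\gamma q(u)$. So the term of index $i\ge2$ has no effect unless $u$ opens $A_{i-1}$.

The operator $\Phi$ is monotone and satisfies $\Phi(u+ce)=\Phi u+\beta ce$, and $He\le\Phi0\le(H+1)e$. Hence it has a unique fixed point $\varphi$, with

$$H^2\le\varphi(x)\le H^2+H.\tag{7}$$

Since $\beta=1-1/H$, this gives

$$\beta\max\varphi\le\varphi(x)\le\beta\min\varphi+2H .\tag{8}$$

**Lemma 2.** Suppose the phase is regular and $u$ does not open $A_M$. Put $\Delta:=u-\varphi$. Then $\Delta(x)\ge\min\Delta+\gamma^M$ for at least $s/2$ states $x$.

**Proof.** Let $c:=H+\eta\bar\varphi+\gamma q(\varphi)$. We have $\varphi\ge ce$, with equality outside the layers. Regularity therefore gives $q(\varphi)=\min\varphi=c$. The term of index 1 now gives $\varphi\ge c+1$ on $A_1$. By induction, $\varphi\ge c+\gamma^{i-1}$ on $A_i$.

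Choose $y\in A_M$ with $u(y)\le q(u)$. At least $s$ states $x$ have $u(x)\ge q(u)$, and at least $s/2$ of them lie outside the layers. For these,

$$\Delta(x)\ge u(y)-c\ge\Delta(y)+\gamma^{M-1}.\qquad□$$

One phase can hide only $M$ layers. To reach arbitrary accuracy with the same states, we nest phases $j=1,\dots,J+1$, with operators $\Phi_j$ and fixed points $\varphi_j$. Define

$$h_j:=\frac{\kappa^{j-1}}{6H},\qquad z_1:=0,\qquad z_{j+1}:=z_j+h_j\varphi_j,\qquad v^{[j]}:=\frac{v-z_j}{h_j}.$$

Note that $z_j$ depends only on the phases before $j$. With minima and maxima of vectors taken componentwise, put

$$G_jv:=z_j+h_j\min\big\{\Phi_jv^{[j]},\ (3H+\beta\min v^{[j]})e\big\},\qquad Uv:=\max_jG_jv.\tag{9}$$

The second entry of the minimum will conceal each phase behind the previous one.

**Lemma 3.** $U$ is the operator of a finite Markov game on $S$ with discount factor $\beta$ and rewards in $[0,1]$. Its value is $z_{J+2}$.

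**Proof.** In state $x$ give $P_1$ one action for each $j$ and each term present in $(\Phi_ju)(x)$. Keeping only that term in $(G_jv)(x)$ leaves a minimum of finitely many affine functions

$$z_j(x)+h_j\big(c+\beta\,\pi\cdot v^{[j]}\big),$$

where $c\in\{H,H+1,3H\}$ and $\pi$ is a probability vector. Such a function equals $r+\beta\,\pi\cdot v$, with

$$r=h_jc+\sum_{i<j}h_i\big(\varphi_i(x)-\beta\,\pi\cdot\varphi_i\big).$$

By (8) and $\kappa\le1/2$, we have $0\le r\le3H\sum_ih_i\le1$. Let an action of $P_2$ select one of these affine functions for every action of $P_1$. The resulting matrix game has a pure saddle point with value $(Uv)(x)$.

We show by induction that $z_{j+1}$ is fixed by $\max_{i\le j}G_i$. By (8), $G_jz_{j+1}=z_{j+1}$. For $i<j$, the induction hypothesis and (8) give

$$G_iz_{j+1}\le z_j+\beta h_j(\max\varphi_j)e\le z_{j+1}.\qquad□$$

List the actions of $P_1$ by phase, and within a phase by index, with a fixed order for the sets $B$. In answering a call we select the first optimal action of $P_1$. Against each action, $P_2$ selects the lexicographically first minimizing pair $(r,\pi)$.

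For $1\le d\le M$, let $U^{j,d}$ be the operator obtained by cutting off the list after index $d$ of phase $j$. In state $x$ it is determined by the earlier phases, the layers $A_1,\dots,A_{d-1}$ of phase $j$, and whether $x\in A_d$.

**Lemma 4.** Suppose phase $j$ is regular and $v^{[j]}$ opens none of its layers $A_d,\dots,A_M$. Then $Uv=U^{j,d}v$, and in every state the first optimal action is the same for both operators.

**Proof.** Write $u:=v^{[j]}$ and $\Delta:=u-\varphi_j$. All terms of phase $j$ with index above $d$ are at most $\gamma q(u)$, so they may be removed. It remains to show that $G_{j'}v\le G_jv$ for $j'>j$.

By lemma 2 and (6),

$$\Phi_ju\ge\varphi_j+(\eta\bar\Delta+\gamma\min\Delta)e\ge\varphi_j+(\beta\min\Delta+6H^2\kappa)e .$$

By (8),

$$(3H+\beta\min u)e\ge\varphi_j+(\beta\min\Delta+H)e.$$

Since $H\ge6H^2\kappa$ and $h_j\Delta=v-z_{j+1}$, we obtain

$$G_jv\ge z_{j+1}+\big(\beta\min(v-z_{j+1})+6H^2\kappa h_j\big)e .$$

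On the other hand, $z_{j'}\ge z_{j+1}$, so (7) and (9) yield

$$G_{j'}v\le z_{j'}+\big(3Hh_{j'}+\beta\min(v-z_{j'})\big)e\le z_{j+1}+\Big(\beta\min(v-z_{j+1})+3H^2\sum_{i>j}h_i\Big)e .$$

As $\sum_{i>j}h_i\le2\kappa h_j$, we have $Uv=U^{j,d}v$. The removed actions form the end of the list, so the first optimal action is unchanged. □

From now on the game is random. Each state belongs to each layer of each phase independently with probability $\nu:=s/(4MN)$. We call these independent variables the *indicators*. Put $\omega:=\exp(-\nu s)$. By (5),

$$4NM^2\omega\le\delta^2.\tag{10}$$

**Lemma 5.**

i) A phase is irregular with probability at most $(M+1)\omega$.

ii) Suppose some indicators have been read, adaptively. Suppose they determine a set $X$ of $2s$ states and the restriction to $X$ of a random vector $u$. If the indicators of a layer $A$ on $X$ are unread, then the conditional probability that $u$ opens $A$ is at most $\omega$. The other components of $u$ may depend on $A$.

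**Proof.** i) Each layer is empty with probability $(1-\nu)^N\le\omega$. The sum of the sizes of the layers is binomial with mean $s/4$. By Chernoff's bound it exceeds $s/2$ with probability at most $\exp(-s/12)\le\omega$.

ii) Let $Z$ consist of $s$ states of $X$ with the smallest values of $u$, ties being broken by state number. The other $s$ states of $X$ show that $u\le q(u)$ on $Z$. So $u$ can open $A$ only if $A\cap Z=\emptyset$, which has conditional probability $(1-\nu)^s\le\omega$. □

## 5. The lower bounds

We treat the two cases of definition 2 together, assuming $b\le(1-\theta)N$ in case ii). Put $\theta':=\theta-4\alpha$ and

$$\lambda:=1/\sigma(\theta')\ \text{ in case i)},\qquad\lambda:=m_b-2\alpha N\ \text{ in case ii)}.$$

In either case a call costs at most $4\lambda$.

**Theorem 3.** Take the parameters of section 4 and $0<\varepsilon<1$. If the cost of a method never exceeds

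$$\lambda\big((1-4\delta)n_\varepsilon-2M\big),\tag{11}$$

then on some game of the form (9) it achieves $\operatorname{sp}(\hat v-v_\beta)\le2\varepsilon$ with probability at most $\delta$.

**Proof.** We may assume that (11) is nonnegative. Let

$$J:=\Big\lfloor\frac{n_\varepsilon}{(1+2\delta)M}\Big\rfloor-1 .$$

Then $J\ge1$ and $\kappa^{J+1}\ge\varepsilon$. By averaging over the random choices of the method, it suffices to bound the success probability of a deterministic method on the random game with $J+1$ phases. We let the method go on making some fixed admissible call after it has delivered $\hat v$.

We will divide an initial part of its calls into consecutive, possibly empty, *stretches* $1,\dots,J$. The first $j$ stretches and their answers will be functions of the first $j$ phases.

*The trial run.* Condition on the phases before $j$. This fixes $z_j$ and the history up to the end of stretch $j-1$. Let $A_1,\dots,A_M$ be the layers of phase $j$.

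Continue the method with the following trial answers. For a call $(W,T,v)$ we assign a depth $d(x)$ to each $x\in W$. We then answer as if the operator in state $x$ were $U^{j,d(x)}$. The trial run ends just before the first call that would raise its cost above $(M-2)\lambda$. Its cost therefore exceeds

$$(M-6)\lambda\ge(1-\delta)M\lambda.$$

To assign the depths we maintain a pair $(i,Y)$, initially $(1,S)$, with the following property:

> $|Y|\ge2s$, and the indicators of $A_i$ on $Y$, as well as those of all later layers, are unread.

We give the rules for the two cases. For each we check that $i$ never exceeds $M$, and that for every call, every $x\in W$ and every $d\ge d(x)$,

$$P\big(w_x^{[j]}\text{ opens }A_d\ \big|\ \text{indicators read before the call}\big)\le\omega.\tag{12}$$

Here $w_x$ is formed as in (1) from the trial answer.

*Case i).* Given $T$, let $R(Y)$ be the set of states $x$ with $(x,y)\in T$ for at least $2s$ states $y\in Y$. The rule is:

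1. If $|R(Y)|<2s$, replace $(i,Y)$ by $(i+1,S)$.
2. With $R:=R(Y)$, put $d(x):=i$ on $R$ and $d(x):=i+1$ outside $R$.
3. Replace $(i,Y)$ by $(i+1,R)$.

We claim that a call replaces $\xi:=i-|Y|/N$ by a number at most $F_{\theta'}(\xi)$. Let $t:=1-|Y|/N$ before the call, and $t':=1-|R|/N$. Write $\xi=m+t$.

Suppose first that step 1 changes nothing. Then the new value is $m+1+t'$. A state outside $R$ starts at most $tN+2s$ transitions of $T$, so

$$\theta\le(1-t')+t't+2\alpha.$$

Hence $t'(1-t)\le1-\theta'$, which proves the claim for $t\le\theta'$. For $t>\theta'$ it follows from $F_{\theta'}(\xi)\ge m+2$.

Otherwise the new value is $m+2+t'$. The states of the old set $R(Y)$ together start at most $2sN$ transitions of $T$. Every other state starts at most $tN+2s$ if it lies in $R=R(S)$, and at most $2s$ if it does not. Hence

$$\theta\le(1-t')t+4\alpha.$$

Thus $t\ge\theta'$ and $t'\le1-\theta'/t$, which proves the claim. It also follows that $|R|\ge\theta'N\ge2s$.

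After $n\le(M-2)\lambda$ calls, (2) gives $\xi\le F_{\theta'}^n(0)\le M-1$. So $i\le M$.

Now take $(i,Y)$ as in step 2. Computing the trial answer requires reading only $A_1,\dots,A_i$ and the indicators of $A_{i+1}$ outside $R$. So the displayed property is preserved.

For $x\in R$, the vector $w_x$ is prescribed by the call itself on $2s$ states of $Y$. Lemma 5 ii), applied before the reading, gives (12). For $x\notin R$, the whole vector $w_x$ is known after the reading, while the indicators on $R$ of $A_{i+1},\dots,A_M$ are still unread. Lemma 5 ii), applied after the reading, gives (12) again.

*Case ii).* The rule is:

1. If $|Y\setminus W|<2s$, replace $(i,Y)$ by $(i+1,S)$.
2. Put $d(x):=i$ on $W$.
3. Replace $Y$ by $Y\setminus W$.

Since $|W|\le N-2s$, the new set $Y$ has at least $2s$ states. The trial answer requires only $A_1,\dots,A_{i-1}$ and the indicators of $A_i$ on $W$. Every $w_x$ is prescribed on the new $Y$. So the displayed property is preserved, and lemma 5 ii) gives (12).

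Let $n_i$ be the number of the first call that is given depth $i$. Then $1=n_1<n_2<\cdots$, and the sets $W$ of the calls $n_i,\dots,n_{i+1}$ cover more than $N-2s$ states. Let $C$ be the cost up to and including call $n_{m+1}$, and sum over $i=1,\dots,m$. Each call is counted at most twice, so

$$2C>m(N-2s).$$

If we omit the last call of each group, each call is counted at most once, so

$$C>m(N-2s-b).$$

Thus $C>m\lambda$, and $i\le M$ throughout the trial run.

*Comparison with the true run.* Call a trial answer *sound* if phase $j$ is regular and, for every $x\in W$, the vector $w_x^{[j]}$ opens none of $A_{d(x)},\dots,A_M$. By lemma 4, the vector $w$ of a sound answer solves the true system (1), with the same selected actions. By uniqueness, a sound answer is the true answer.

Let stretch $j$ consist of the calls of the trial run that precede its first unsound answer, or of all its calls if there is none. In the latter case call the stretch *complete*. The stretch agrees with the true run and is a function of the first $j$ phases, as required.

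In both cases the trial run contains at most $MN$ pairs of a call and a state of its set $W$. By (12), lemma 5 i) and (10), stretch $j$ is incomplete with probability at most

$$(NM^2+M+1)\omega\le\delta^2/2 .$$

By Markov's inequality, with probability at least $1-\delta/2$ there are at least $(1-\delta)J$ complete stretches. On that event the stretches together cost at least

$$(1-\delta)^2JM\lambda\ \ge\ \lambda\big((1-4\delta)n_\varepsilon-2M\big).$$

They then contain all the calls made before $\hat v$ is delivered. So the event, and on it the vector $\hat v$, are determined by the first $J$ phases.

Condition on these phases. By lemma 5, except with probability $(M+2)\omega\le\delta/2$, phase $J+1$ is regular and $\hat v^{[J+1]}$ does not open its last layer. In that case lemmas 2 and 3 and (6) give

$$\operatorname{sp}(\hat v-v_\beta)\ge h_{J+1}\gamma^M=\frac{\kappa^J\gamma^M}{6H}>2\kappa^{J+1}\ge2\varepsilon .$$

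The probability of success is therefore at most $\delta$. □

**Proof of theorems 1 and 2.** The upper bounds were obtained in section 3. Let $\lambda^*$ be $1/\sigma(\theta)$ in case i) and $m_b$ in case ii). By lemma 1 and $m_b\ge N/2$, we can choose $\alpha$, depending only on $\theta$ and $\delta$, so that

$$(1-\delta)\lambda^*\le\lambda\le\lambda^*.$$

By theorem 3, an $\varepsilon$-accurate method has worst-case cost at least $\lambda^*((1-5\delta)n_\varepsilon-2M)$. Here $M$ depends on neither $N$ nor $\varepsilon$, and (5) holds for all large $N$. Replacing $\delta$ by $\delta/5$ gives the lower bounds.

For $\beta\ge1/2$ we have $\eta\ge\delta/(2H)$. Then (4) gives $M=O(H\log H)$, and (5) holds from some $N_0=O(M\log M)$ onwards. The additive terms in section 3 are $O(H\log H)$ iterations or rounds as well. □

## 6. Some final remarks

The lower bounds concern the worst case. On a particular game, for instance one with a sparse transition graph, a well chosen stopping time may gain much more.

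They also concern information, and do not bound the running time on explicitly listed games. Our games have exponentially large action sets, which grow as $\varepsilon$ decreases, although the state space stays fixed. Stopping times with memory are covered only when they are evaluated by a sequence of calls and charged accordingly.

The number $N_0$ must grow with $H$. Chen, Li and Yannakakis [1] find a point within distance $\varepsilon$ of the fixed point of a supnorm $\beta$-contraction of $[0,1]^N$ with $O(N^2\log(H/\varepsilon))$ evaluations. For small $\varepsilon$ this is far below $n_\varepsilon$ when $N^2$ is much smaller than $H$. We have not determined the smallest possible $N_0$.

Finally, the construction uses both players. The choices of $P_2$ test whether a whole layer has been found, and the choices of $P_1$ conceal every unsuccessful test. We do not know whether the two theorems hold for Markov decision processes with a number of states independent of $\varepsilon$.

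## References

[1] Chen, X., Li, Y. and Yannakakis, M.; Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911 (2024).

[2] Goyal, V. and Grand-Clément, J.; A first-order approach to accelerated value iteration. Operations Research 71 (2023); arXiv:1905.09963.

[3] Hoffman, A.J. and Karp, R.M.; On nonterminating stochastic games. Management Science 12 (1966), 359–370.

[4] Karp, R.M., Upfal, E. and Wigderson, A.; The complexity of parallel search. J. Comput. System Sci. 36 (1988), 225–253.

[5] Katok, A. and Hasselblatt, B.; Introduction to the modern theory of dynamical systems. Cambridge University Press, 1995.

[6] Kushner, H.J.; The Gauss–Seidel numerical procedure for Markov stochastic games. IEEE Trans. Automat. Control 49 (2004).

[7] Lee, J. and Ryu, E.K.; Accelerating value iteration with anchoring. NeurIPS 2023; arXiv:2305.16569.

[8] Nagy, Z.L.; A multipartite version of the Turán problem – density conditions and eigenvalues. Electron. J. Combin. 18 (2011). (The threshold $3/4$ of lemma 1 occurs there as the limiting critical density for long paths.)

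[9] Nemirovski, A.; On parallel complexity of nonsmooth convex optimization. J. Complexity 10 (1994), 451–463.

[10] Nemirovsky, A.S. and Yudin, D.B.; Problem complexity and method efficiency in optimization. Wiley, 1983.

[11] Pollatschek, M.A. and Avi-Itzhak, B.; Algorithms for stochastic games with geometrical interpretation. Management Science 15 (1969), 399–415.

[12] Shapley, L.S.; Stochastic games. Proc. Nat. Acad. Sci. USA 39 (1953), 1095–1100.

[13] Wal, J. van der; The method of successive approximations for the discounted Markov game. Memorandum COSOR 75-02, Technological University Eindhoven, 1975.

[14] Wessels, J.; Stopping times and Markov programming. Proceedings of the 1974 European Meeting of Statisticians and 7th Prague Conference.

[15] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196 (2026).
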